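\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\keywords{Riccati equations, Banach algebras, Group algebras, Norm
control, Spatially distributed systems}
\subjclass{Primary 46H30; Secondary 49N10, 43A20, 20F24}

\title[Sharp bounds for Riccati equations]{On sharp bounds for Riccati
equations in Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

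\begin{abstract}
Let $R$ be a unital Banach algebra with an isometric involution, let
$A\in R$ satisfy $\|A\|\leq 1$, and let $q>0$. The Riccati equation
$$
P^2-PA-A^\star P-q^2=0
$$
of a fully actuated system is shown to be solvable for all such $R$
and $A$ if and only if $q\geq\rho:=(1+\sqrt2)/2$. Lower bounds on the
size of the solution follow. For a discrete group $G$, the positive
solutions belonging to the unit ball of the unweighted algebra
$\ell^1(G)$ are bounded in $\ell^1(G)$ when $q$ is above a critical
value, and not when $q$ is below it. This value is $0$ for finite
groups, $1$ for infinite finite-by-abelian-by-finite groups, and
$\rho$ for all other groups. For $n\times n$ matrices $A$ with
absolute row and column sums at most $1$, the absolute row sums of the
positive solution are bounded independently of $n$ if $q\geq\rho$, and
can grow like a power of $n$ for each $q<\rho$.
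\end{abstract}

\maketitle

\section{Introduction}

Minimizing $\int_0^\infty(\|Cx\|^2+\|u\|^2)\,dt$ for the system
$x'=Ax+Bu$ leads to the Riccati equation $PBB^*P-PA-A^*P-C^*C=0$. This
article concerns the case $B=1$, $C=q>0$:
\begin{equation}\label{ric}
P^2-PA-A^*P-q^2=0.
\end{equation}
Every state is now actuated and observed directly, so a lower bound
for $P$ cannot be blamed on poor controllability or observability. On
a Hilbert space the situation is classical \cite[\S6.2]{CurZwa}.

\begin{proposition}\label{classical}
If $A$ is a bounded operator on a Hilbert space and $q>0$, then
\eqref{ric} has exactly one bounded positive solution $P_A$, and
$A-P_A$ is exponentially stable.
\end{proposition}

(An element $X$ of a unital Banach algebra is {\em exponentially
stable} if $\|e^{tX}\|$ decays exponentially as $t\to+\infty$. A
solution $P$ is {\em stabilizing} if $A-P$ is exponentially stable.)

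If $\|A\|\leq1$, then $\|P_A\|^2\leq2\|P_A\|+q^2$, and so
$\|P_A\|\leq q+2$ in the operator norm. For spatially distributed
systems one wants $P_A$ to lie in a smaller algebra, whose norm
measures spatial decay \cite{BamPagDah}. The question of solvability
in a given Banach algebra goes back to Byrnes \cite{Byr}. Curtain and
Sasane \cite{CurSas} disproved the general assertion made there. They
showed that in a commutative semisimple {\em symmetric} algebra, such
as the Wiener algebra, pointwise stabilizability and detectability do
give a stabilizing solution. There are related results for
$C^*$-algebras \cite{Bun}, noncommutative inverse-closed algebras
\cite{Cur}, quasi-Banach algebras \cite{MotSun}, and the $H^\infty$
Riccati equation \cite{Sas}. Entrywise decay estimates for optimal
gains on networks, in discrete time, are given in \cite{Shi,Zha}.

We ask how far the theorem of \cite{CurSas} can be improved in two
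directions. When can the assumptions on the algebra be dropped? And
when can membership of $P$ in the algebra be strengthened to a bound
on its norm? For inversion in place of the Riccati equation, the
second question is Nikolski's problem of the invisible spectrum
\cite{Nik}, whose critical constant for abelian group algebras was
recently determined by Ohrysko \cite{Ohr}.

\begin{notation}
$R$ denotes a unital complex Banach algebra with $\|1\|=1$ and an
isometric involution $\cdot^\star$, which replaces the adjoint in
\eqref{ric}. It need not be commutative, semisimple or symmetric.

$\calW$ is the set of words in two letters $a,b$, including the empty
word $\varnothing$. The length of $w$ is $|w|$, and $w^\star$ is
obtained by reversing $w$ and interchanging $a$ and $b$. With
concatenation, $\ell^1(\calW)$ is an algebra of the above kind.

There is a unique formal series $p=\sum_{w\in\calW}c_ww$ such that
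$c_\varnothing=1$ and $p^2-pa-bp-1=0$. Indeed, its homogeneous parts
are determined by
$$
p_0=1,\qquad 2p_k=p_{k-1}a+bp_{k-1}-\sum_{0<j<k}p_jp_{k-j}.
$$
Thus $p_1=\frac12(a+b)$ and $p_2=\frac18(aa-ab+3ba+bb)$. The $c_w$ are
real, and $c_{w^\star}=c_w$ by uniqueness. We set
$$
\gamma_k=\sum_{|w|=k}|c_w|,\qquad
\Phi(q)=\sum_{k=0}^\infty\gamma_kq^{1-k}\in(0,\infty],\qquad
\rho=\frac{1+\sqrt2}{2}.
$$
\end{notation}

The main result answers the first question for \eqref{ric}.

\begin{theorem}\label{main}
$\Phi(q)$ is finite if and only if $q\geq\rho$. Moreover:
\begin{enumerate}
\item Let $q\geq\rho$, $A\in R$ and $\|A\|\leq1$. Then
\begin{equation}\label{series}
P=\sum_{k=0}^\infty q^{1-k}p_k(A,A^\star)
\end{equation}
solves \eqref{ric}, $P=P^\star$, and $\|P\|\leq\Phi(q)$. If $q>\rho$,
then $P$ is stabilizing and $\Phi(q)\leq q+q/(q-\rho)$.
\item For $R=\ell^1(\calW)$ and $A=a$, equation \eqref{ric} has no
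solution if $0<q<\rho$, and no stabilizing solution if $q=\rho$.
\end{enumerate}
\end{theorem}

For the second question we consider systems that are invariant under a
discrete group $G$. The $\ell^1$ norm of the feedback is then the gain
from the largest state to the largest control input.

\begin{definition}
Let $A\in\ell^1(G)$ act on $\ell^2(G)$ by left convolution. By
uniqueness, $P_A$ commutes with right translations, and we identify it
with $P_A\delta_e\in\ell^2(G)$. Put
$$
\Gamma_G(q)=\sup\{\|P_A\|_1:\|A\|_1\leq1\}\in(0,\infty].
$$
The group $G$ is {\em finite-by-abelian-by-finite} if it has a
subgroup $H$ of finite index whose commutator subgroup $H'$ is finite.
\end{definition}

\begin{theorem}\label{groups}
Let $G$ be a discrete group and $q>0$.
\begin{enumerate}
\item If $G$ is finite, then $\Gamma_G(q)<\infty$.
\item If $G$ is infinite and finite-by-abelian-by-finite, then
$\Gamma_G(q)$ is infinite for $q<1$ and finite for $q>1$. If $G$ is
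infinite and abelian, then $\Gamma_G(q)=1+2q-\sqrt{q^2-1}$ for
$q\geq1$.
\item For every other $G$, we have $\Gamma_G(q)=\Phi(q)$. In
particular, $\Gamma_G(q)$ is finite if and only if $q\geq\rho$.
\end{enumerate}
\end{theorem}

We do not decide the endpoint $q=1$ for the nonabelian groups in (2).
In the abelian case $P_A$ is a function of the single element
$A+A^\star$, and the formula in (2) comes from the classical method of
independent frequencies, as in \cite{HKKR,Nik}. The nonabelian cases
need different arguments.

The constant $\rho$ is also visible in finite dimensions. For
$A\in\mC^{n\times n}$, let $\|A\|_S$ be the largest absolute row or
column sum.

\begin{theorem}\label{networks}
If $q\geq\rho$ and $\|A\|_S\leq1$, then $\|P_A\|_S\leq\Phi(q)$ for
every $n$. If $0<q<\rho$, then there are an integer $m$ and a
$\delta>0$, depending only on $q$, with the following property. For
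all large $n$ there is an $n\times n$ matrix $A$ with entries in
$\{0,1/m\}$ such that $\|A\|_S\leq1$ and $\|P_A\|_S\geq n^\delta$.
\end{theorem}

Section~\ref{sec_example} gives a $2\times2$ example which produces
the constant $\rho$. In Section~\ref{sec_proof} we obtain the matching
upper bound from energy identities for the optimal trajectory, and
prove Theorem~\ref{main}. Theorems~\ref{groups} and~\ref{networks} are
proved in Sections~\ref{sec_groups} and~\ref{sec_networks}.

\section{An extremal example}\label{sec_example}

\begin{example}\label{example}
The matrices
$$
a_0=\begin{bmatrix}i&1\\0&0\end{bmatrix},\qquad
b_0=\begin{bmatrix}0&0\\-1&-i\end{bmatrix}
$$
are contractions for the $\ell^1$ norm on $\mC^2$. Hence
$|\tr p_k(a_0,b_0)|\leq2\gamma_k$. By the holomorphic implicit
function theorem, $\Pi(z)=\sum_kz^kp_k(a_0,b_0)$ converges for small
$z$ and satisfies $\Pi^2-z\Pi a_0-zb_0\Pi=I$. Put $K=\Pi-za_0$ and
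$L=\Pi-zb_0$. Then $LK=I+z^2b_0a_0$ and $L-K=z(a_0-b_0)$, so that
$$
(L-i\omega)(K+i\omega)=
\begin{bmatrix}
1+\omega^2-\omega z& i\omega z\\
i\omega z-iz^2& 1+\omega^2-\omega z-z^2
\end{bmatrix}.
$$
The determinant of this matrix is $(1+\omega^2-\omega z)^2-z^2$. For
small $z$, both $K$ and $L$ are close to $I$. So the two zeros
$\omega$ near $i$ are those of $\det(K+i\omega)$, and the eigenvalues
of $K(z)$ are
\begin{equation}\label{eig}
\tfrac12\big(-iz+\sqrt{4\pm4z-z^2}\,\big).
\end{equation}
Since $\tr a_0=i$, we obtain
$$
\tr\Pi(z)=\tfrac12\big(\sqrt{4-4z-z^2}+\sqrt{4+4z-z^2}\,\big).
$$
This is the even part of $\sqrt{4-4z-z^2}$, whose branch points are
$1/\rho$ and $-4\rho$. The coefficient asymptotics at a square root
singularity \cite[Ch.~VI]{FlaSed} give a $c_0>0$ such that
\begin{equation}\label{lower}
2\gamma_k\geq|\tr p_k(a_0,b_0)|\geq c_0k^{-3/2}\rho^k
\quad\textrm{for all large even }k.
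\end{equation}
In particular, $\Phi(q)=\infty$ for $q<\rho$. \hfill$\Diamond$
\end{example}

\section{Proof of the main result}\label{sec_proof}

Define formal series $x(t)=e^{t(a-p)}=\sum x_w(t)w$ and
$y(t)=p\,x(t)=\sum y_w(t)w$. Each coefficient is a real polynomial
times $e^{-t}$, and $x_\varnothing=y_\varnothing=e^{-t}$. The equation
for $p$ gives $x'=ax-y$ and $y'=-x-by$, that is,
\begin{equation}\label{ode}
\begin{aligned}
x_{aw}'&=x_w-y_{aw}, &\qquad y_{aw}'&=-x_{aw},\\
x_{bw}'&=-y_{bw}, & y_{bw}'&=-x_{bw}-y_w.
\end{aligned}
\end{equation}
Also $y_w(0)=c_w$, and $x_w(0)=0$ for $w\neq\varnothing$. Norms and
inner products of functions are taken in $L^2(0,\infty)$. In this
section $C$ denotes absolute constants. We need four lemmas.

\begin{lemma}\label{split}
For all $v,w\in\calW$, we have
$c_{vaw}=\langle y_{v^\star},x_w\rangle$ and
$c_{vbw}=\langle x_{v^\star},y_w\rangle$.
\end{lemma}

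\begin{proof}
The right hand sides attach a number to each word with one marked
letter. Integrate the derivative of
$x_{v^\star}y_w-y_{v^\star}x_w$ over $(0,\infty)$, using \eqref{ode}.
If $v,w\neq\varnothing$, there are no boundary terms. The result then
says that in the word $vw$, marking the last letter of $v$ and marking
the first letter of $w$ give the same number. If $v=\varnothing$, it
says that marking the first letter of $w$ gives $c_w$.
\end{proof}

\begin{lemma}\label{hilbert}
If $S,T$ are contractions on a Hilbert space, then
$\|p_k(S,T)\|\leq1$ for all $k$. If $A$ is a Hilbert space operator
with $\|A\|<q$, then $P_A$ is given by \eqref{series}.
\end{lemma}

\begin{proof}
For a unit vector $\xi$, put $X_k=\sum_{|w|=k}x_w\,w(S,T)\xi$, and
define $Y_k$ likewise. Then $\|X_0\|^2+\|Y_0\|^2=1$. For $k\geq1$, the
pointwise inner product of $X_k$ and $Y_k$ vanishes at $0$ and
$\infty$. Integrating its derivative gives
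$$
\|X_k\|^2+\|Y_k\|^2
=\langle SX_{k-1},Y_k\rangle-\langle X_k,TY_{k-1}\rangle .
$$
By Cauchy--Schwarz and induction, the left side is at most $1$.
Lemma~\ref{split} gives
$p_k(S,T)\xi=\int_0^\infty e^{-t}(SX_{k-1}+TY_{k-1})\,dt$, which
therefore has norm at most $1$.

So for $\|A\|<q$, the series \eqref{series} converges to a
self-adjoint solution. Every self-adjoint solution is invertible,
because $q^2=\|P\xi\|^2-2\re\langle A\xi,P\xi\rangle$ for unit vectors
$\xi$. Replacing $A$ by $tA$, $0\leq t\leq1$, joins $P$ to $q$ through
invertible self-adjoint operators. Hence $P$ is positive.
\end{proof}

Next we introduce the constants
$$
\kappa=\sqrt2-1,\quad \sigma=1+\kappa^2,\quad
\alpha=1-\kappa^4=2\kappa\sigma,\quad \beta=2\sigma.
$$
They satisfy $\kappa^2+2\kappa=1$ and $1/\alpha+1/\beta=\rho^2$. The
{\em type} of a nonempty word $v$ is its first letter. Let
$\pi(v)=\alpha^j\beta^l$, where $j$ and $l$ count the adjacent pairs
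of unequal and of equal letters in $v$, respectively. Put
$$
f_{aw}=x_w,\quad u_{aw}=y_{aw},\qquad f_{bw}=y_w,\quad u_{bw}=x_{bw},
$$
$$
d_v=u_v''+\kappa^2u_v,\qquad E_k=\sum_{|v|=k}\pi(v)\|f_v\|^2.
$$
By \eqref{ode}, $u_v-u_v''=\pm f_v$. Of the two words $av$ and $bv$,
the one whose type differs from that of $v$ has weight $\alpha\pi(v)$
and $f=u_v$. The other has weight $\beta\pi(v)$ and $f=-u_v'$.

\begin{lemma}\label{energy}
We have $E_k\leq1$ for all $k\geq1$. Moreover, summing over nonempty
words, $\sum_v\pi(v)\|d_v\|^2\leq1$ and $\sum_v\pi(v)c_v^2<\infty$.
\end{lemma}

\begin{proof}
If $U$ is a complex polynomial times $e^{-t}$, then an integration by
parts gives
\begin{equation}\label{identity}
\|U-U''\|^2=\alpha\|U\|^2+\beta\|U'\|^2+\|U''+\kappa^2U\|^2
+\beta\re\big(\overline{U(0)}U'(0)\big).
\end{equation}
Since $u_v(0)u_v'(0)=0$, we get
$E_k-E_{k+1}=\sum_{|v|=k}\pi(v)\|d_v\|^2$. As $E_1=1$, the first two
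assertions follow.

Let $w\neq\varnothing$. From $x_w(0)=0$ we get
$d_{aw}(0)=\sigma c_{aw}$. Also
$d_{aw}-d_{aw}''=x_w''+\kappa^2x_w$, which is $d_w$ or $-d_w'$. With
$\phi(t)=te^{-t}$, integration by parts yields
$$
d_{aw}(0)=\langle d_{aw},\phi-\phi''\rangle
-\langle d_{aw}-d_{aw}'',\phi\rangle,\qquad
\langle-d_w',\phi\rangle=\langle d_w,\phi'\rangle.
$$
Thus $|c_{aw}|\leq C(\|d_{aw}\|+\|d_w\|)$. By Lemma~\ref{split},
$$
c_{aw}+c_{bw}=\langle e^{-t},u_w-u_w'\rangle=u_w(0),
$$
and this is $c_w$ if $w$ has type $a$, and $0$ otherwise. Prefixing a
letter multiplies $\pi$ by $\alpha$ or $\beta$. So
$\sum\pi(v)c_v^2$ converges over the words of type $a$, and then also
over those of type $b$.
\end{proof}

Lemma~\ref{energy} will be enough for $q>\rho$. The next lemma is
needed only for $q=\rho$.

\begin{lemma}\label{endpoint}
$\sum_{k\geq1}E_k<\infty$.
\end{lemma}

\begin{proof}
For a function $N$ on nonempty words, write
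$$
DN(v)=N(v)-\frac{\pi(av)N(av)+\pi(bv)N(bv)}{\pi(v)}.
$$
We construct an $N$ for which $DN(v)$ controls
$\|u_v\|^2+\|u_v'\|^2$. Let $s=2\sqrt\kappa+i\kappa$ and
$\vartheta=1/(\overline s-i\kappa)$. From $\kappa^2+2\kappa=1$ one
checks that
\begin{equation}\label{s}
1-s^2=-2\kappa(1+is),\qquad s+i=\overline s\,(1+is).
\end{equation}
Let $\widehat f$ denote the Laplace transform, and set
$$
Vf(t)=\int_t^\infty e^{i\kappa(t-r)}f(r)\,dr,\qquad J=V+\vartheta.
$$
Then $V(f')=(Vf)'=i\kappa Vf-f$ and $Vf(0)=\widehat f(i\kappa)$. Define
$$
N_1(v)=\|Jf_v\|^2,\quad
N_2(v)=\pm\overline{\widehat{f_v}(i\kappa)}\,\widehat{f_v}(s),\quad
N=N_1+2\re(\vartheta N_2),
$$
with the sign $+$ for type $a$ and $-$ for type $b$.

Fix $v$, drop it from the subscripts, and put $F=\widehat f(i\kappa)$.
Lemma~\ref{split} and \eqref{identity} give
$|c|+\|x\|+\|y\|\leq C\|f\|$. We write $\equiv$ for equality up to an
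error of modulus at most $C|c|\|f\|$. Transforming \eqref{ode} gives
$$
(1-\zeta^2)\big(\widehat x(\zeta),\widehat y(\zeta)\big)=
\begin{cases}
\big(c-\zeta\widehat f(\zeta),\ \widehat f(\zeta)-\zeta c\big)
&\textrm{for type }a,\\
\big(c-\widehat f(\zeta)\big)\,(1,-\zeta)&\textrm{for type }b.
\end{cases}
$$
So up to $O(|c|)$, the pair
$\sigma(\widehat x(i\kappa),\widehat y(i\kappa))$ is $(-i\kappa F,F)$
for type $a$, and $(-F,i\kappa F)$ for type $b$. Using $\re s>0$ and
then \eqref{s}, we find
$$
DN_2\equiv
\begin{cases}
\overline F\big(\widehat f(s)-2i\kappa\widehat x(s)
+2\kappa\widehat y(s)\big)=\overline s\,c\overline F
&\textrm{for type }a,\\
\overline F\big(-\widehat f(s)+2\kappa\widehat x(s)
-2i\kappa\widehat y(s)\big)=-c\overline F
&\textrm{for type }b.
\end{cases}
$$
Now apply \eqref{identity} to $U=Ju$. Since
$U(0)=\widehat u(i\kappa)+\vartheta u(0)$ and
$U'(0)=i\kappa\widehat u(i\kappa)-u(0)+\vartheta u'(0)$, we get
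$$
DN_1\equiv\|Jd\|^2+\beta\re\Big(\overline{\widehat u(i\kappa)}
\big(\vartheta u'(0)-(1+i\kappa\vartheta)u(0)\big)\Big).
$$
Here $1+i\kappa\vartheta=\vartheta\overline s$, and $(u(0),u'(0))$ is
$(c,0)$ for type $a$ and $(0,-c)$ for type $b$. So the last term is
$\equiv-2\re(\vartheta\overline s\,c\overline F)$ for type $a$, and
$\equiv2\re(\vartheta c\overline F)$ for type $b$. In both cases
$$
DN\equiv\|Jd\|^2.
$$
As $Vd=-(u'+i\kappa u)$ and $u$ is real, it follows that
\begin{equation}\label{drift}
DN(v)\geq\tfrac12\big(\|u_v'\|^2+\kappa^2\|u_v\|^2\big)
-C\|d_v\|^2-C|c_v|\|f_v\|.
\end{equation}
On the other hand, $|F|^2=2\re\langle Vf,f\rangle$, and so
$$
N(v)\geq\tfrac12\|Vf\|^2-C\|f\|^2-C\|Vf\|^{1/2}\|f\|^{3/2}
\geq-C\|f\|^2.
$$
By telescoping, $\sum_{1\leq|v|\leq k}\pi(v)DN(v)\leq
N(a)+N(b)+CE_{k+1}\leq C$. Together with \eqref{drift},
Lemma~\ref{energy} and Cauchy--Schwarz, this gives
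$$
E_1+\dots+E_{k+1}\leq C+C(E_1+\dots+E_k)^{1/2}.
$$
Hence the partial sums are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $M_k=\sum_{|w|=k}(\|x_w\|+\|y_w\|)=\sum_{|v|=k+1}\|f_v\|$. Since
$\sum_{|v|=k+1}1/\pi(v)=2\rho^{2k}$, Cauchy--Schwarz gives
$$
M_k\leq\rho^k\sqrt{2E_{k+1}}\leq\sqrt2\,\rho^k.
$$
Lemma~\ref{split} with $v=\varnothing$ gives
$\gamma_{k+1}\leq M_k/\sqrt2\leq\rho^k$. Thus
$\Phi(q)\leq q+q/(q-\rho)$ for $q>\rho$. The same lemma gives
$$
\gamma_{j+k+1}\leq M_jM_k\leq\rho^{j+k}(E_{j+1}+E_{k+1}).
$$
Taking $j=k$ and $j=k+1$, we conclude from Lemma~\ref{endpoint} that
$\Phi(\rho)<\infty$. With Example~\ref{example}, this proves the first
assertion.

(1) For $q\geq\rho$, the series $\sum q^{1-k}p_k$ is a self-adjoint
solution of norm $\Phi(q)$ in $\ell^1(\calW)$. Apply the contractive
$\star$-homomorphism $\ell^1(\calW)\to R$ with $a\mapsto A$. This also
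shows that
$$
\|e^{t(A-P)}\|\leq\sum_wq^{-|w|}|x_w(qt)|.
$$
For $q>\rho$ the right side is square integrable, since
$\sum M_kq^{-k}<\infty$. So $\|e^{t(A-P)}\|<1$ for some $t>0$, and
$A-P$ is exponentially stable.

(2) A solution in $\ell^1(\calW)$ has constant term $\pm q$, and the
other coefficients are then determined recursively. So it equals
$\sum(\pm q)^{1-k}p_k$ and has norm $\Phi(q)$. This rules out
$q<\rho$. Let $q=\rho$. For the minus sign, the character
$a,b\mapsto0$ sends $A-P$ to $\rho>0$. For the plus sign, the bounded
homomorphism $a\mapsto a_0$, $b\mapsto b_0$ sends $A-P$ to
$-\rho K(1/\rho)$. Since $\Phi(\rho)<\infty$, the characteristic
polynomial of $K(z)$ is holomorphic for $|z|<1/\rho$ and continuous
for $|z|\leq1/\rho$. So \eqref{eig} remains valid at $z=1/\rho$, where
it gives a purely imaginary eigenvalue. Thus neither solution is
stabilizing.
\end{proof}

\section{Application to spatially invariant systems}\label{sec_groups}

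We prove Theorem~\ref{groups} using three lemmas. The first
approximates $P_A$ by a partial sum of \eqref{series}, even when that
series diverges.

\begin{lemma}\label{approx}
Fix $q>0$ and $k\geq1$. Let $g_1,\dots,g_m\in G$, and let $A_i$ be
supported in $\{g_i,g_i^{-1}\}$ with $\|A_i\|_1\leq1$. There are signs
$\epsilon_i=\pm1$ such that $A=\frac1m\sum_i\epsilon_iA_i$ satisfies
$$
\|P_A\|_1\geq\Big\|\sum_{j=0}^kq^{1-j}p_j(A,A^\star)\Big\|_1-Cm^{-1/2},
$$
where $C$ depends only on $k$ and $q$.
\end{lemma}

\begin{proof}
On the von Neumann algebra of $G$, consider the trace
$\tau(X)=\langle X\delta_e,\delta_e\rangle$ and the norms
$|X|_r=\tau((X^*X)^{r/2})^{1/r}$. They satisfy H\"older's inequality
\cite{PisXu}, and $|X|_2=\|X\delta_e\|_2$. Put $r=2k+2$. Expand
$|A|_r^r$ and average over all signs. Only those $r$-tuples of indices
survive in which each index occurs an even number of times, and there
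are at most $Cm^{r/2}$ of them. So some choice of signs gives
$|A|_r\leq Cm^{-1/2}$.

Let $Y=P_A-q$. Then $Y=(P_A+q)^{-1}(P_AA+A^*P_A)$ and
$0\leq P_A\leq q+2$, whence $|Y|_r\leq Cm^{-1/2}$. Also
$$
2qY=q(A+A^*)+YA+A^*Y-Y^2.
$$
Substitute this identity into itself until all monomials containing
$Y$ have length greater than $k$. The formal solution satisfies the
same identity. So, with $T=\sum_{j\leq k}q^{1-j}p_j(A,A^\star)$, the
difference $P_A-T$ is a fixed linear combination of monomials in
$A,A^*,Y$ of length at least $k+1$. H\"older's inequality gives
$|P_A-T|_2\leq Cm^{-(k+1)/2}$. The support of $T$ has at most
$(2m+1)^k$ elements, and Cauchy--Schwarz on this set finishes the
proof.
\end{proof}

A {\em simple word} in variables $X_1,\dots,X_m$ is a product
$X_{i_1}^{\pm1}\cdots X_{i_k}^{\pm1}$ with $k\geq0$ and distinct
indices. Blyth \cite{Bly} proved that a group which is not
finite-by-abelian-by-finite contains $m$-tuples whose $m!$ products
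are distinct. We need a version that allows inverses. We use two
theorems of B.~H.~Neumann \cite{Neu}: no group is a finite union of
cosets of subgroups of infinite index; and a group whose conjugacy
classes have bounded finite size has a finite commutator subgroup.

\begin{lemma}\label{words}
If $G$ is not finite-by-abelian-by-finite, then for every $m$ there
are $g_1,\dots,g_m\in G$ at which distinct simple words take distinct
values.
\end{lemma}

\begin{proof}
Let $\Delta$ be the normal subgroup consisting of the elements whose
centralizers have finite index.

\smallskip\noindent
$1^\circ$ {\em $\Delta$ has infinite index.} Call a set {\em small} if
it lies in a finite union of cosets of subgroups of infinite index. We
argue by induction on $m$, requiring also that no nonempty simple word
takes a value in $\Delta$. Below, $uv$ and $u'v'$ are simple words in
the elements already chosen. We seek the next element $g$ in the
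intersection $H$ of the centralizers of those elements $u'^{-1}u$ that
lie in $\Delta$. This subgroup has finite index, so it is not small.

The $g$ for which $ug^{\pm1}v$ lies in $\Delta$ or equals an old word
form a small set. Next consider an equation
$ug^\epsilon v=u'g^\epsilon v'$, where $\epsilon=\pm1$ and
$(u,v)\neq(u',v')$. If $u'^{-1}u\notin\Delta$, its solutions lie in a
coset of a centralizer of infinite index. If $u'^{-1}u\in\Delta$, a
solution in $H$ would give $uv=u'v'$, and by induction these would be
the same word. Then $u'^{-1}u$ would be a nonempty simple word with
value in $\Delta$, which is impossible. So the elements of $H$
excluded so far form a small set $Z$.

The remaining equations $ugv=u'g^{-1}v'$ have the form $gcg=d$. Let
$S_1,\dots,S_r$ be their solution sets, and suppose that
$H\subset Z\cup S_1\cup\dots\cup S_r$. Choose $h_0,\dots,h_r\in H$ in
distinct cosets of $\Delta$. For each $g\in H$, either some $h_ig$
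lies in $Z$, or two elements $h_ig$, $h_jg$ lie in the same $S_l$. In
the latter case
$$
g^{-1}(h_j^{-1}h_i)g=ch_jh_i^{-1}c^{-1},
$$
which confines $g$ to a small set, because $h_j^{-1}h_i\notin\Delta$.
So $H$ is small, a contradiction. Hence a suitable $g$ exists.

\smallskip\noindent
$2^\circ$ {\em $\Delta$ has finite index.} Let $H$ be a subgroup of
finite index in $\Delta$. Then $H'$ is infinite, so the conjugacy
classes of $H$ have unbounded size, and $H$ has infinitely many
commutators. It also has infinitely many squares, since
$x^{-1}y^{-1}xy=x^{-2}(xy^{-1})^2y^2$.

List the quotients $u^{-1}u'$ of distinct simple words as
$\omega_1,\dots,\omega_N$. By setting all but one or two variables
equal to $e$, each $\omega_l$ can be reduced to $X_i^{\pm1}$, to
$X_i^{\pm2}$, or to a commutator of $X_i^{\pm1}$ and $X_j^{\pm1}$. So
each $\omega_l$ takes infinitely many values on $H^m$. The centralizer
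of a finite subset of $\Delta$ has finite index. We can therefore
successively choose sets $T_1,\dots,T_N\subset\Delta^m$, each of size
$N+1$, such that $\omega_l$ is injective on $T_l$, and entries of
tuples from different sets commute.

Pick $t_l\in T_l$ independently and uniformly, and let $g$ be their
coordinatewise product. Then $\omega_l(g)=\prod_j\omega_l(t_j)$.
Conditioning on the $t_j$ with $j\neq l$ shows that $\omega_l(g)=e$
has probability at most $1/(N+1)$. So for some $g$, none of these $N$
events occurs.
\end{proof}

The third lemma gives the upper bound for the remaining groups.

\begin{lemma}\label{fixedn}
Let $H'$ be finite and let $A=[a_{ij}]\in\ell^1(H)^{n\times n}$.
Suppose that the row and column sums of $[\|a_{ij}\|_1]$ are at most
$1$. Then each entry of $p_k(A,A^\star)$ has $\ell^1$ norm at most
$|H'|^{1/2}(k+1)^{n^2}$.
\end{lemma}

\begin{proof}
Index the $2n^2$ entries of $A$ and $A^\star$ by $\iota$, and let
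$\nu_\iota$ be their norms. Entry $\iota$ is the expectation of
$\nu_\iota Z_\iota$, where $Z_\iota$ is a random unimodular multiple
of a point mass. Take mutually independent copies $Z_{\iota,j}$,
$1\leq j\leq k$.

A given entry of $p_k(A,A^\star)$ is a noncommutative polynomial $Q$
in these $2n^2$ entries. Split it as $\sum Q_{\mathbf d}$ according to
the multidegree $\mathbf d\in\mathcal D=\{0,\dots,k\}^{2n^2}$. Form
$\widetilde Q_{\mathbf d}$ by replacing, in each monomial, the $j$th
occurrence from the right of entry $\iota$ by $\nu_\iota Z_{\iota,j}$.
Its expectation is $Q_{\mathbf d}$. All its monomials have the same
factors, in various orders, so it is supported in one coset of $H'$.

Fix an outcome, and define contractions on
$\ell^2(H)\otimes\ell^2(\mathcal D)$ by
$$
W_\iota(\xi\otimes\delta_{\mathbf d})
=Z_{\iota,d_\iota+1}\xi\otimes\delta_{\mathbf d+\mathbf e_\iota},
$$
with the value $0$ when $d_\iota=k$. Replacing each entry $\iota$ by
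$\nu_\iota W_\iota$ turns $A$ and $A^\star$ into operator matrices $S$
and $T$, which are contractions by the Schur test. The given entry of
$p_k(S,T)$ maps $\delta_e\otimes\delta_{\mathbf 0}$ to
$\sum\widetilde Q_{\mathbf d}\otimes\delta_{\mathbf d}$. By
Lemma~\ref{hilbert}, $\sum\|\widetilde Q_{\mathbf d}\|_2^2\leq1$, and
so $\sum\|\widetilde Q_{\mathbf d}\|_1\leq(|H'||\mathcal D|)^{1/2}$.
Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{groups}]
(1) We have $\|P_A\|_1\leq|G|^{1/2}(q+2)$.

(2) Let $H$ have a finite commutator subgroup and left coset
representatives $t_1,\dots,t_n$. Under $\ell^2(G)\cong\ell^2(H)^n$,
convolution by $A\in\ell^1(G)$ becomes the matrix with entries
$a_{ij}(h)=A(t_iht_j^{-1})$. All row and column sums of
$[\|a_{ij}\|_1]$ equal $\|A\|_1$. So Lemmas~\ref{hilbert}
and~\ref{fixedn} give, for $q>1$,
$$
\Gamma_G(q)\leq n|H'|^{1/2}\sum_{k\geq0}(k+1)^{n^2}q^{1-k}<\infty.
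$$

For the lower bound, choose $g_1,\dots,g_m$ so that simple words
involving different {\em sets} of variables take different values.
This is possible in any infinite group. Indeed, if the $g_i$ are drawn
independently and uniformly from a set of size $N$, then each of the
finitely many forbidden equations has probability at most $1/N$, as
some variable occurs in it exactly once.

Apply Lemma~\ref{approx} with
$A_i=\frac12(\delta_{g_i}+\delta_{g_i^{-1}})$. Then $A=A^\star$, and
$q^{1-j}p_j(A,A)=\lambda_jA^j$, where
$\sum\lambda_jz^j=z+\sqrt{q^2+z^2}$. In the expansion of
$\sum_{j\leq k}\lambda_jA^j$, the terms with a repeated index have
total mass $O(1/m)$. Among the other terms, those with the same index
set have the same sign, and those with different index sets have
disjoint supports. Letting $m\to\infty$ and then $k\to\infty$, we get
$\Gamma_G(q)\geq\sum|\lambda_j|$. This sum is infinite for $q<1$, and
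equals $1+2q-\sqrt{q^2-1}$ for $q\geq1$. If $G$ is abelian, then
$P_A=h+\sqrt{q^2+h^2}$ with $h=\frac12(A+A^\star)$, which gives the
reverse inequality.

(3) If $\Phi(q)<\infty$, then $q>1$, and Lemma~\ref{hilbert} gives
$\Gamma_G(q)\leq\Phi(q)$. For the converse, let $q>0$ be arbitrary.
Take the $g_i$ from Lemma~\ref{words}, and apply Lemma~\ref{approx}
with $A_i=\delta_{g_i}$. The terms with a repeated index again have
total mass $O(1/m)$, and all the other terms sit at distinct points of
$G$. Letting $m\to\infty$ gives
$\Gamma_G(q)\geq\sum_{j\leq k}\gamma_jq^{1-j}$ for every $k$.
\end{proof}

\begin{example}[The Wiener algebra]
Let $W(\mT)\cong\ell^1(\mZ)$ be the unweighted Wiener algebra. Give
$W(\mT)^{n\times n}$ the norm $\|[\|a_{ij}\|_1]\|_S$. By
\cite{CurSas}, $P_A$ belongs to this algebra for every $A$ in it and
every $q>0$. Now let $A$ range over the unit ball. For each fixed $n$,
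the solutions are unbounded if $q<1$ (Theorem~\ref{groups}, with
diagonal matrices) and bounded if $q>1$ (Lemma~\ref{fixedn}). They are
bounded uniformly in $n$ if and only if $q\geq\rho$
(Theorems~\ref{main} and~\ref{networks}). \hfill$\Diamond$
\end{example}

\begin{example}[The Heisenberg group]
Let $G$ be the group of upper unitriangular $3\times3$ integer
matrices. Each subgroup of finite index contains nontrivial powers of
the two standard generators, and their commutator has infinite order.
So $\Gamma_G=\Phi$. The algebra $\ell^1(G)$ is symmetric \cite{Hul}.
Thus assuming symmetry does not improve the bound $\|P\|\leq\Phi(q)$
for any $q$. \hfill$\Diamond$
\end{example}

\section{Application to finite networks}\label{sec_networks}

The networks in Theorem~\ref{networks} are directed trees of bounded
degree. We test their optimal gains against Example~\ref{example}.

\begin{proof}[Proof of Theorem~\ref{networks}]
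The upper bound follows from Theorem~\ref{main}, applied to
$(\mC^{n\times n},\|\cdot\|_S)$, and Lemma~\ref{hilbert}. Let
$q<\rho$. Fix $r_0\in(q/\rho,1)$, and then $m\geq(24/q)^4$ so large
that $\lambda_0=1-1/m$ satisfies $\lambda_0^2\geq r_0\lambda_0+1/m$.

In the free group on $g_1,\dots,g_m$, let
$B=\frac1m\sum\delta_{g_i}$. Its norm on $\ell^2$ is at most
$\theta=2/\sqrt m$. This is the standard estimate obtained by
splitting $B$ into the parts that increase and decrease word length,
each of norm at most $1/\sqrt m$. Note that $\theta/q\leq1/2$. Let
$\Omega_k$ be the ball of radius $k$, so that $|\Omega_k|\leq(3m)^k$.

Let $j$ be large and even, let $A$ be the compression of $B$ to
$\ell^2(\Omega_{4j})$, and put
$$
T=\sum_{k\leq4j}q^{1-k}p_k(B,B^\star).
$$
The entries of $A$ lie in $\{0,1/m\}$, and $\|A\|_S\leq1$. For
$k\leq4j$ we have $p_k(A,A^*)\delta_e=p_k(B,B^\star)$. By
Lemma~\ref{hilbert} and homogeneity,
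$\|P_A\delta_e-T\|_2\leq q(\theta/q)^{4j}$. Hence
\begin{equation}\label{trunc}
\|P_A\|_S\geq\|T1_{\Omega_{2j}}\|_1-q(3m)^j(\theta/q)^{4j}
\geq\|T1_{\Omega_{2j}}\|_1-q.
\end{equation}

For $w\in\calW$, let $\chi_w$ be $m^{-|w|}$ times the indicator
function of the reduced words whose sequence of exponents is $w$,
reading $a$ as $+1$ and $b$ as $-1$. There are at least $(m-1)^{|w|}$
such words, so $\|\chi_w\|_1\geq\lambda_0^{|w|}$. The $\chi_w$ have
disjoint supports. If $w$ does not begin with $b$, then
$\chi_{aw}=B\chi_w$. If $w=bw'$, then
$$
\chi_{aw}=B\chi_w-\eta\chi_{w'},\qquad
\eta\in\{1/m,\ (m-1)/m^2\}.
$$
The same holds with $a,b$ interchanged and $B^\star$ in place of $B$.
These recursions define noncommutative polynomials $H_w$, equal to $w$
plus shorter words, with $\chi_w=H_w(B,B^\star)$. Write
$\sum_{k\leq4j}q^{1-k}p_k=\sum t_wH_w$, so that $T=\sum t_w\chi_w$.
Only the terms with $k\geq|w|$ contribute to $T$ on the support of
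$\chi_w$. Thus $\|t_w\chi_w\|_2\leq2q(\theta/q)^{|w|}$, which gives
$$
|t_w|\leq2q(3/q)^{|w|}.
$$

For a polynomial $f$, let $\Lambda(f)$ be the coefficient of $z^j$ in
$\tr f(za_0,zb_0)$. Suppose that $r,\lambda>0$ and
$\lambda^2\geq r\lambda+1/m$. The recursions give
$\|H_w(za_0,zb_0)\|\leq\lambda^{|w|}$ for $|z|=r$, in the $\ell^1$
operator norm. By Cauchy's estimate,
$$
|\Lambda(H_w)|\leq2r^{-j}\lambda^{|w|}.
$$
For $|w|\leq2j$ we use $(r,\lambda)=(r_0,\lambda_0)$. For $|w|>2j$ we
use $(r,\lambda)=(m^{-1/2},2m^{-1/2})$, which gives
$|\Lambda(H_w)|\leq2(2m^{-1/4})^{|w|}$. Therefore
\begin{align*}
q^{1-j}|\tr p_j(a_0,b_0)|
&\leq2r_0^{-j}\|T1_{\Omega_{2j}}\|_1
+4q\sum_{l>2j}\Big(\frac{12}{qm^{1/4}}\Big)^l\\
&\leq2r_0^{-j}\|T1_{\Omega_{2j}}\|_1+4q.
\end{align*}
Combining this with \eqref{lower} and \eqref{trunc}, we obtain
$$
\|P_A\|_S\geq\tfrac12c_0\,q\,j^{-3/2}(r_0\rho/q)^j-3q.
$$
Given $n$, take the largest even $j$ with $(3m)^{4j}\leq n$, and pad
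$A$ with zero rows and columns. This only adds a block $qI$ to $P_A$.
The assertion follows for any $\delta$ with
$0<\delta<\log(r_0\rho/q)/(4\log(3m))$.
\end{proof}

\end{document}
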